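# Relieving Many Hot Servers: All-or-Nothing VM Migration in Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Live migration lets a datacenter cool its overloaded servers, but simultaneous migrations compete for links and for spare CPU. Jain, Menache, Naor and Shepherd modeled this task with VMs of unit transfer size and arbitrary load in a capacitated tree. They showed how to relieve a *single* hot server while obeying all edge capacities and overloading each cold server by at most the largest VM load. We treat *any number* of hot servers, in directed or undirected trees, with the same capacity guarantee. Let $\mathrm{opt}$ be the largest number of servers that can be fully relieved together. For every fixed $\varepsilon>0$, we give a randomized polynomial time algorithm that removes a $1-\varepsilon$ fraction of the excess load from $\Omega(\varepsilon)\cdot\mathrm{opt}$ servers in expectation. This is optimal up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. When every minimal set of VMs that relieves a server has at most $r$ members, we also obtain full relief. The ratio is $O(r^2)$ in randomized polynomial time, and $O(r)$ with no overload when $r$ is fixed.

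## 1 Introduction

Hotspots in a datacenter rarely come one at a time. A surge in demand can overload many servers together, and each of them must then send some of its virtual machines (VMs) elsewhere. These transfers share an oversubscribed tree network and a common pool of lightly loaded servers. Spreading the resources thinly is of little use, since a server that sheds a small part of its excess stays hot. A migration policy therefore faces two questions.

**Q1. How many servers can be relieved together?** The policy must select a set of servers and find a complete evacuation for each of them.

**Q2. What is gained by tolerating a small residual excess?** Removing almost all of the excess may be acceptable, and one would like to know the price of each level of tolerance.

Jain, Menache, Naor and Shepherd [9] formalized Q1 as the *constrained migration problem* (CoMP). Their Theorem 1 solves the case of one hot server, up to an additive overload of $\ell_{\max}$, the largest VM load, at the receiving servers. They left the general case open. For several hot servers they report a bi-criteria bound in directed trees. As described in [9, Section 4], it essentially requires an LP solution in which $\Omega(\mathrm{opt})$ servers are already almost fully relieved.

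We know of no later guarantee for the general case. Results on multiflows in trees count each routed path separately. These include the 4-approximation of Chekuri, Mydlarz and Shepherd [4], its improvement to $5/2$ by Harb [8], and the throughput results of [9]. All-or-nothing assignment problems [1, 10] do count complete groups, but they have no network, and they restrict the size of a group.

**The Migration Model.** We use the model of [9]. Every VM has transfer size 1 and an arbitrary computational load. Hot servers have an excess to shed, cold servers have free capacity, and each tree edge limits the number of VMs that may cross it. We allow weights on the hot servers, and write $\mathrm{opt}$ for the largest weight that can be fully relieved with no violation.

**Algorithmic Contributions.** Our algorithms are randomized and their guarantees hold in expectation. They never violate an edge capacity, and they overload a cold server by at most $\ell_{\max}$. The tree, the capacities and the loads are arbitrary. Below, $I$ is the input length.

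1) *Almost full relief* (Section 3). We remove a $1-\varepsilon$ fraction of the excess from servers of weight at least $\varepsilon\cdot\mathrm{opt}/400$, in time $I^{O(1/\varepsilon)}$. When $\varepsilon$ is part of the input, we obtain weight $\varepsilon^2\cdot\mathrm{opt}/1200$ in polynomial time.

2) *Full relief* (Section 4). Suppose every minimal set of VMs that relieves a server has at most $r$ members. We give an $O(r^2)$-approximation in polynomial time. For one hot server it gives the guarantee of Theorem 1 of [9]. In time $I^{O(r)}$ we give an $O(r)$-approximation with no overload.

3) *Matching lower bounds* (Section 5). The ratios $O(1/\varepsilon)$ and $O(r)$ are optimal up to constant factors unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even in a star. With $n$ hot servers and unbounded $r$, full relief is NP-hard to approximate within $n^{1-\gamma}$ for every $\gamma>0$. A constant ratio therefore requires some relaxation such as the $\varepsilon$ above.

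We have not optimized the constants, and we do not address the throughput objective of [9].

**Techniques.** We strengthen the multiserver LP of [9] so that its solution decomposes into complete *plans*, each evacuating one server. This step extends the total unimodularity argument of [9], which builds on Shmoys and Tardos [14]. We then sample plans at a small rate $\delta$ and resolve their conflicts, in the spirit of contention resolution [5]. Counting a group once most of its members get through has a precedent in packet scheduling [12].

The difficulty is that the VMs of a plan are sampled together. One plan may fill an edge by itself, so large capacities give no concentration, and a union bound along a path loses a factor that grows with the instance. Our main new lemma shows that *any* maximal routable subset of the sample omits only an $O(\delta)$ fraction of it in expectation. A greedy pass then suffices.

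## 2 The Problem and Its Relaxations

The network is a tree $T$ with nonnegative integer edge capacities $c_e$. A hot server $h$ has an excess $L_h>0$ and a weight $w_h>0$. A cold server $k$ has free capacity $L_k$. Each job (VM) $j$ resides on a hot server, and has a load $\ell_j>0$ and a set $\mathrm{Dest}(j)$ of permitted cold servers.

A *move* is a pair $f=(j,k)$ with $k\in\mathrm{Dest}(j)$ and $\ell_j\le L_k$. It belongs to the server $h$ hosting $j$, has load $\ell_f=\ell_j$, and uses the tree path $P_f$ from $h$ to $k$. In a directed tree we discard the moves whose paths are not directed, so it suffices to treat undirected trees.

**Notation.** We identify a set of moves with its indicator vector. For a vector $x$ on moves, a set $S$ of moves and an edge $e$, let
$$x(S)=\sum_{f\in S}x_f,\qquad x(e)=\sum_{f:\,e\in P_f}x_f,\qquad \ell(x)=\sum_f \ell_fx_f .$$
We write $\ell(x,k)$ for the part of $\ell(x)$ due to moves into $k$, and $z_j(x)=\sum_k x_{(j,k)}$.

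**Feasible Solutions.** A set $M$ of moves is a *migration* if it moves no job twice. It is *routable* if $M(e)\le c_e$ for all $e$. A routable migration is *feasible* if $\ell(M,k)\le L_k$ for every cold server $k$. It is *almost feasible* if, for each $k$, this inequality holds after ignoring one largest job sent to $k$. In that case $\ell(M,k)\le L_k+\ell_{\max}$. All four properties pass to subsets.

**Objective Functions.** A migration *$\beta$-relieves* $h$ if its moves out of $h$ have total load at least $\beta L_h$. For $\beta=1$ we say that it *relieves* $h$. The value $\mathrm{opt}$ is the largest total weight of servers relieved by a feasible migration. Unit weights give the all-or-nothing objective of [9].

A *plan* for $h$ is a nonempty almost feasible migration consisting of moves of $h$. We write $h(M)$ for the server of a plan $M$. A *fractional packing* assigns numbers $y_M\ge0$ to plans so that
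$$\sum_{M:\,h(M)=h}y_M\le1,\qquad \sum_M y_M\,M(e)\le c_e,\qquad \sum_M y_M\,\ell(M,k)\le L_k \tag{1}$$
for all $h,e,k$. Its value is $\mathrm{val}(y)=\sum_M w_{h(M)}y_M$.

## 3 Relieving Many Hot Spots

Fix a rational $\varepsilon\in(0,1)$, counted in the input length $I$, and put $\eta=\varepsilon/2$. We first compute a fractional packing of plans that $(1-\eta)$-relieve their servers. We then round it so that many sampled plans lose less than an $\eta$ fraction of their load.

### 3.1 A Stronger Multiserver LP

For a job $j$ on $h$, define the *truncated load* $\bar\ell_j=\min\{\ell_j,L_h\}$, and define $\bar\ell(x)$ accordingly. Let $Q_h$ consist of the vectors $x\ge0$ on the moves of $h$ that satisfy, for all $j,e,k$,
$$z_j(x)\le1,\qquad x(e)\le c_e,\qquad \ell(x,k)\le L_k,\qquad \bar\ell(x)\ge L_h. \tag{2}$$
Every feasible plan that relieves $h$ lies in $Q_h$.

We use two versions of one LP, indexed by *templates*. In the *basic* version each hot server has a single template. For the *extended* version, call a job on $h$ *large* if $\ell_j>\eta L_h$. Server $h$ then has one template for each set $G$ of at most $\lceil1/\eta\rceil$ large jobs. We write $h(t)$ for the server of template $t$.

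**Variables:** for each template $t$, a number $m_t\ge0$ and a vector $x^t\ge0$ on the moves of $h(t)$.

**Objective:** maximize $\sum_t w_{h(t)}m_t$.

**Choice constraints:** $\sum_{t:\,h(t)=h}m_t\le1$ for each $h$.

**Shared constraints:** $\sum_t x^t(e)\le c_e$ for each $e$, and $\sum_t\ell(x^t,k)\le L_k$ for each $k$.

**Private constraints:** $x^t$ satisfies (2) for $h(t)$, with all right-hand sides multiplied by $m_t$.

**Large jobs (extended version only):** if $t$ corresponds to $G$, then $z_j(x^t)=m_t$ for $j\in G$, and $z_j(x^t)=0$ for the other large jobs.

The scaling by $m_t$ is the usual disjunctive construction [2]. It ensures that $x^t/m_t\in Q_{h(t)}$ whenever $m_t>0$.

Both versions have optimum at least $\mathrm{opt}$. To see this, take an optimal migration, keep a minimal relieving set of moves for each relieved server, and discard all other moves. A minimal set has at most $\lceil1/\eta\rceil$ large jobs, since that many already relieve the server. Setting $m_t=1$ for the corresponding templates gives a solution of value $\mathrm{opt}$.

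### 3.2 From Fractional Migrations to Plans

The incidence matrix of the union of two laminar families is totally unimodular (Edmonds; see [13, Theorem 41.11]). We apply this to prefixes of the jobs sorted by load. At the cold servers, prefixes play the role of the buckets in [9, 14]. At the hot server they control the load shed, as in the utility guarantee of Budish et al. [3].

**Lemma 1.** *Let $x\in Q_h$. Let $\lambda(x)$ be the largest truncated load of a job with $0<z_j(x)<1$, or $0$ if there is none. In polynomial time we can write $x$ as a convex combination of almost feasible migrations $M$, each satisfying $|\bar\ell(M)-\bar\ell(x)|\le\lambda(x)$.*

*Proof.* Number the jobs of $h$ by nonincreasing load. Define two families of sets of moves of $h$.

- The first contains, for each $i$, the moves of job $i$ and the moves of jobs $1,\dots,i$.
- The second contains, for each edge $e$, the moves using $e$. It also contains, for each $k$ and $i$, the moves of jobs $1,\dots,i$ into $k$.

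The first family is clearly laminar. So is the second, because when $T$ is rooted at $h$, a move uses $e$ exactly if its destination lies below $e$. Hence the polytope
$$\{\xi:\ 0\le\xi\le1,\ \ \lfloor x(S)\rfloor\le\xi(S)\le\lceil x(S)\rceil\ \text{ for all $S$ in either family}\}$$
is integral. It contains $x$, so we can decompose $x$ into its vertices in polynomial time [7].

Let $M$ be a vertex. It is a migration since $z_j(x)\le1$, and it is routable since the capacities are integers.

Suppose $M$ sends a job to $k$, and let $\lambda^*$ be the largest load it sends there. For $0<\tau\le\lambda^*$, the moves into $k$ of load at least $\tau$ form a set $S$ of the second family, so $M(S)\le x(S)+1$. Integrating over $\tau$ gives $\ell(M,k)\le\ell(x,k)+\lambda^*\le L_k+\lambda^*$. Thus $M$ is almost feasible.

Finally, the moves of truncated load at least $\tau$ form a set $S_\tau$ that is empty or in the first family. We have $|M(S_\tau)-x(S_\tau)|\le1$. The difference is zero when $\tau>\lambda(x)$, since $x(S_\tau)$ is then an integer. Integrating over $\tau>0$ proves the last claim. ∎

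**Lemma 2.** *We can compute a fractional packing of plans that $(1-\eta)$-relieve their servers, with value at least $\mathrm{opt}$ in time $I^{O(1/\varepsilon)}$, or with value at least $\varepsilon\cdot\mathrm{opt}/3$ in polynomial time.*

*Proof.* Solve the LP. For each $t$ with $m_t>0$, decompose $x=x^t/m_t$ by Lemma 1 and multiply the coefficients by $m_t$. Discard the migrations that do not $(1-\eta)$-relieve $h=h(t)$. The choice and shared constraints imply that the remaining coefficients satisfy (1).

In the extended version $\lambda(x)\le\eta L_h$. Hence $\ell(M)\ge\bar\ell(M)\ge(1-\eta)L_h$, and nothing is discarded.

In the basic version $\lambda(x)\le L_h$. Put $a=\bar\ell(x)\ge L_h$. Let $\pi$ be the total coefficient, before scaling, of the migrations with $\bar\ell(M)\ge a-\eta L_h$. These are all kept. Since
$$a\le\pi(a+L_h)+(1-\pi)(a-\eta L_h),$$
we get $\pi\ge\eta/(1+\eta)\ge\varepsilon/3$. ∎

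### 3.3 Conflicts among Random Plans in a Tree

For a set $S$ of moves, call an edge *busy for $S$* if $S(e)\ge c_e/2$. Let $\Gamma(S)$ be the set of all moves of the instance that use an edge busy for $S$. Note that $S\subseteq S'$ implies $\Gamma(S)\subseteq\Gamma(S')$.

We want to bound the traffic in $\Gamma(S)$ in terms of the size of $S$. Cardinality is the wrong measure of size, because one long move can obstruct many short ones. We therefore cut the tree into regions and count a move once for each region it meets. Within a region, the argument is the classical one for the weak-type maximal inequalities of Hardy–Littlewood and Doob.

**Lemma 3.** *Let $p\ge0$ be a vector on moves with $p(e)\le\delta c_e$ for all $e$. There are numbers $\kappa_f\ge0$ with $\sum_f p_f\kappa_f\le2\sum_f p_f$ such that every set $S$ of moves satisfies*
$$p(\Gamma(S))\le8\delta\,\kappa(S).$$

*Proof.* Root $T$ anywhere, and let $e_v$ be the edge from a non-root node $v$ to its parent. The *apex* of a move is the highest node on its path.

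Visit the non-root nodes, children before parents. On reaching $v$, let $B_v$ be the set of moves whose apex is at or below $v$, with no marked node on the path from the apex to $v$, ends included. Mark $v$ if $p(B_v)>p(e_v)$. At the end, mark the root. The sets $B_v$ of the marked non-root nodes are pairwise disjoint.

Assign each edge to the nearest marked node at or above its upper end. The edges assigned to $v$ form the *region* of $v$. Let $\kappa_f$ be the number of regions containing an edge of $P_f$.

Suppose $P_f$ meets the region of $v$. If the apex of $f$ is strictly above $v$, then $P_f$ contains $e_v$. Otherwise $v$ is the nearest marked node at or above the apex, which holds for just one $v$. Therefore, with $v$ ranging over the marked non-root nodes,
$$\sum_f p_f\kappa_f\le\sum_f p_f+\sum_v p(e_v)\le\sum_f p_f+\sum_v p(B_v)\le2\sum_f p_f .$$

For an edge $e=e_v$, let $D_e$ be the set of moves that use $e$, or use an edge below $e$ in the same region as $e$. We claim that
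$$p(D_e)\le2p(e)\le2\delta c_e. \tag{3}$$
This is clear if all moves of $D_e$ use $e$. Otherwise, take any $f\in D_e$ that avoids $e$. It uses an edge below $e$ in the same region; let $s$ be the upper end of that edge. No node on the path from $s$ to $v$ is marked, and the apex of $f$ lies on this path. Thus $f\in B_v$ and $v$ is unmarked. The latter gives $p(B_v)\le p(e)$, which proves (3).

Now fix $S$. For a region $X$, let $E_X$ be the set of busy edges of $X$ with no busy edge of $X$ above them. Every move of $\Gamma(S)$ lies in $D_e$ for some $X$ and some $e\in E_X$. No edge of $E_X$ is above another, so any path contains at most two edges of $E_X$. By (3),
$$p(\Gamma(S))\le\sum_X\sum_{e\in E_X}2\delta c_e\le4\delta\sum_X\sum_{e\in E_X}S(e)\le8\delta\,\kappa(S).\qquad∎$$

**Lemma 4.** *For each hot server $h$, let $M_h$ be a random routable set of moves of $h$, and suppose these sets are independent. Let $R=\bigcup_h M_h$, and suppose $\mathbb E\,R(e)\le\delta c_e$ for all $e$. Let $A$ be an inclusion-maximal routable subset of $R$, chosen in any way. Then*
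$$\mathbb E\,|R\setminus A|\le48\,\delta\;\mathbb E\,|R|.$$

*Proof.* Write $R_{-h}=R\setminus M_h$. We first show that in every outcome
$$|M_h\setminus A|\le|M_h\cap\Gamma(R_{-h})|+2\,|R_{-h}\cap\Gamma(M_h)|. \tag{4}$$

Root $T$ at $h$. Among the edges with $A(e)=c_e$ that are busy for $M_h$, let $F$ consist of those with no other such edge above them.

Consider a move $f\in M_h\setminus A$ outside $\Gamma(R_{-h})$. By maximality, some $e\in P_f$ has $A(e)=c_e$. Since $R_{-h}(e)<c_e/2$, this edge is busy for $M_h$. As $P_f$ starts at the root, it contains an edge of $F$.

For $e\in F$, routability of $M_h$ gives
$$(M_h\setminus A)(e)\le c_e-(M_h\cap A)(e)=(A\setminus M_h)(e)\le R_{-h}(e).$$
So there are at most $\sum_{e\in F}R_{-h}(e)$ such moves $f$. Any path contains at most two edges of $F$, and a move that uses one lies in $\Gamma(M_h)$. This proves (4).

Apply Lemma 3 with $p_f=\Pr[f\in R]$. The resulting $\kappa$ is deterministic, and $\mathbb E\,\kappa(R)\le2\,\mathbb E|R|$. Independence of $M_h$ and $R_{-h}$ gives
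$$\sum_h\mathbb E\,|M_h\cap\Gamma(R_{-h})|=\sum_h\ \sum_{f\text{ of }h}p_f\Pr[f\in\Gamma(R_{-h})]\le\mathbb E\,p(\Gamma(R))\le16\delta\,\mathbb E|R|.$$
Conditioning on $M_h$ instead gives
$$\sum_h\mathbb E\,|R_{-h}\cap\Gamma(M_h)|\le\sum_h\mathbb E\,p(\Gamma(M_h))\le8\delta\sum_h\mathbb E\,\kappa(M_h)\le16\delta\,\mathbb E|R|.$$
Summing (4) over $h$ and taking expectations completes the proof. ∎

### 3.4 Rounding a Fractional Packing

The rounding algorithm takes an explicitly listed fractional packing $y$ and a tolerance $\theta\in(0,1]$. For each plan $M$ it also takes *shares* $u_M(f)\ge0$, $f\in M$, that sum to $w_{h(M)}$. Put $\delta=\theta/100$.

1. **Sample.** Independently for each $h$, let $M_h$ be its plan $M$ with probability $\delta y_M$, and empty with the remaining probability. Let $R=\bigcup_h M_h$, and write $u(f)=u_{M_h}(f)$ for $f\in M_h$.
2. **Enforce edge capacities.** Scan $R$ by nonincreasing share. Accept a move if the accepted set stays routable.
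3. **Enforce server capacities.** Delete each accepted move from $h$ to $k$ for which $\ell(R\setminus M_h,k)>L_k/2$. Output the remaining set $A$.

Call $h$ *successful* if $M_h\ne\emptyset$ and $u(M_h\setminus A)<\theta w_h$.

**Lemma 5.** *The output is an almost feasible migration, and any overloaded cold server receives jobs from only one hot server. The output is feasible if all plans in the support of $y$ are feasible. The successful servers have expected weight at least $\theta\cdot\mathrm{val}(y)/200$.*

*Proof.* The set $A$ is a migration because different servers have different jobs. It is routable by Step 2.

Suppose $k$ receives jobs from two servers $h\ne h'$. Step 3 for $h'$ bounds the load from $h$ by $L_k/2$. Step 3 for $h$ bounds the load from all other servers by $L_k/2$. So $k$ is not overloaded. Otherwise, the jobs sent to $k$ all come from a single plan. This proves the feasibility claims.

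We have $\mathbb E\,u(R)=\delta\,\mathrm{val}(y)$. For $\tau>0$, let $R^\tau$ be the set of sampled moves with share at least $\tau$. The set $M_h\cap R^\tau$ depends only on $M_h$. These sets are therefore independent, and by (1) they satisfy the hypotheses of Lemma 4.

Step 2 scans $R^\tau$ first, so the moves it accepts from $R^\tau$ form a maximal routable subset of $R^\tau$. Hence it rejects at most $48\delta\,\mathbb E|R^\tau|$ moves of $R^\tau$ in expectation. Integrating over $\tau$, the expected share rejected in Step 2 is at most $48\delta\,\mathbb E\,u(R)$.

Given $M_h$, the expectation of $\ell(R\setminus M_h,k)$ is at most $\delta L_k$. By Markov's inequality, Step 3 deletes any given move of $M_h$ with conditional probability at most $2\delta$. Altogether,
$$\mathbb E\,u(R\setminus A)\le50\,\delta^2\,\mathrm{val}(y).$$

A sampled server that is not successful has $w_h\le u(M_h\setminus A)/\theta$. The expected successful weight is thus at least
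$$\delta\,\mathrm{val}(y)-\frac{50\,\delta^2}{\theta}\,\mathrm{val}(y)=\frac{\theta}{200}\,\mathrm{val}(y).\qquad∎$$

If no server is successful and $\mathrm{val}(y)>0$, we output a single plan from the support of $y$ instead. With this convention we obtain our main result.

**Theorem 1.** *Consider CoMP with unit transfer sizes in a directed or undirected tree, with any number of weighted hot servers, and let $\varepsilon\in(0,1)$. A randomized algorithm finds a migration that obeys all edge capacities and overloads each cold server by at most $\ell_{\max}$. The servers that it $(1-\varepsilon)$-relieves have expected weight at least*

*(a) $\varepsilon\cdot\mathrm{opt}/400$, in time $I^{O(1/\varepsilon)}$; or*

*(b) $\varepsilon^2\cdot\mathrm{opt}/1200$, in time polynomial in $I$.*

*If $\mathrm{opt}>0$, there is always at least one such server.*

*Proof.* Round the packing of Lemma 2 with $\theta=\eta$ and $u_M(f)=w_{h(M)}\ell_f/\ell(M)$. A successful server sheds at least
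$$(1-\eta)\,\ell(M_h)\ge(1-\eta)^2L_h\ge(1-\varepsilon)L_h .$$
Lemma 5 gives the stated weights and the capacity guarantees. ∎

The overload can be removed at the cost of half the relief. At each overloaded cold server, keep either a largest job or all the other jobs, whichever has more load. Both choices fit, and all of these jobs come from one hot server. The same servers are then $(1-\varepsilon)/2$-relieved by a feasible migration.

## 4 Full Relief with Multiple Servers

Let $r$ be a given bound on the size of every inclusion-minimal set of jobs that relieves a hot server. For example, we may take the largest number of jobs on a hot server, or $\max_h\lceil L_h/\ell_{\min}\rceil$, where $\ell_{\min}$ is the smallest load. Call a plan *short* if it has at most $r$ moves and relieves its server.

We round a packing of short plans with $\theta=1/r$ and equal shares $u_M(f)=w_{h(M)}/|M|$. Every share is at least $\theta w_{h(M)}$, so a successful server loses no move. By Lemma 5, the fully relieved servers have expected weight at least
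$$\mathrm{val}(y)/(200r). \tag{5}$$

For fixed $r$ we can list all short plans. In general we generate them by approximate separation in the dual LP, a standard method for assignment problems (see [6]).

**Lemma 6.** *A fractional packing of short plans with value at least $\mathrm{opt}/(2r)$ can be found in polynomial time.*

*Proof.* The dual of maximizing $\mathrm{val}(y)$ subject to (1), over short plans, is
$$\min\ \sum_h a_h+\sum_e c_eb_e+\sum_k L_kd_k$$
subject to $a,b,d\ge0$ and
$$a_{h(M)}+\mathrm{cost}(M)\ge w_{h(M)}\quad\text{for every short plan } M .$$
Here a move $f$ into $k$ costs $\sum_{e\in P_f}b_e+\ell_fd_k$, and the cost of a plan is the sum over its moves.

Given $(a,b,d)\ge0$, do the following for each $h$ with $Q_h\ne\emptyset$. Find the least move cost $C$ such that $Q_h$ has a point $x$ supported on moves of cost at most $C$. Some migration in the decomposition of Lemma 1 has truncated load at least $\bar\ell(x)\ge L_h$. Reduce it to a minimal relieving set. This is a short plan of cost at most $rC$, and we test its dual constraint.

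Suppose the point has objective value at most $v$ and passes all these tests. Let $O_h$ be the moves of a relieved server $h$ in an optimal migration. Then $O_h\in Q_h$, so $C\le\mathrm{cost}(O_h)$ and
$$w_h\le a_h+r\cdot\mathrm{cost}(O_h).$$
Summing over the relieved servers, and using feasibility of the optimal migration, gives $\mathrm{opt}\le rv$.

Thus, when $v<\mathrm{opt}/r$, the tests find a violated constraint at every nonnegative point with objective value at most $v$. The ellipsoid method [7] then produces polynomially many plans whose constraints exclude all such points. By LP duality, these plans support a packing of value greater than $v$.

Let $w_{\min}=\min_h w_h$. Run the method for each $v=2^iw_{\min}/(2r)$, $i\ge0$, with $v\le\sum_h w_h$. Abandon a run if some point passes all tests. If $\mathrm{opt}>0$, one of these values lies in $[\mathrm{opt}/(2r),\mathrm{opt}/r)$. Solving the packing LP over all generated plans proves the lemma. ∎

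**Theorem 2.** *In the setting of Theorem 1, suppose every minimal relieving set has at most $r$ jobs. A randomized algorithm fully relieves servers of expected weight at least*

*(a) $\mathrm{opt}/(200r)$, in time $I^{O(r)}$, violating no constraint; or*

*(b) $\mathrm{opt}/(400r^2)$, in polynomial time, obeying all edge capacities and overloading each cold server by at most $\ell_{\max}$.*

*If $\mathrm{opt}>0$, it always relieves at least one server.*

*Proof.* For (a), list all feasible short plans and solve the packing LP over them. An optimal migration, reduced to minimal relieving sets, shows that the value is at least $\mathrm{opt}$. Now apply (5); the output is feasible by Lemma 5. For (b), apply (5) to the packing of Lemma 6. ∎

With a single hot server, Theorem 2(b) relieves that server whenever this is feasible, which is the guarantee of [9, Theorem 1]. Theorem 1(b) does the same if we scale the loads and $L_h$ to integers and take $\varepsilon<1/L_h$.

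## 5 Matching Lower Bounds

The lower bounds follow from two known hardness results.

Lee, Svensson and Thiery [11, Theorem 1.1] show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for each $\gamma>0$ and all sufficiently large fixed $q$, packing sets of size $q$ cannot be approximated within $q/(12+\gamma)$ in polynomial time. Their proof is a randomized gap reduction, so it also excludes randomized algorithms. A recent preprint [16] replaces 12 by 4, which would improve the constant below.

Zuckerman [15] shows that, for each $\gamma>0$, it is NP-hard to approximate the independence number of an $n$-vertex graph within $n^{1-\gamma}$.

**Theorem 3.** *The following hold for stars with unit loads and unit weights, for algorithms that obey edge capacities but may overload cold servers arbitrarily.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every sufficiently small fixed $\varepsilon>0$, no randomized polynomial time algorithm $(1-\varepsilon)$-relieves $13\varepsilon\cdot\mathrm{opt}$ servers in expectation on all instances.*

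*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every sufficiently large fixed $r$, no such algorithm relieves $13\cdot\mathrm{opt}/r$ servers in expectation on all instances with $r$ jobs per hot server.*

*(c) For each $\gamma>0$, full relief with $n$ hot servers is NP-hard to approximate within $n^{1-\gamma}$.*

*Proof.* Given a family of nonempty sets, build a star as follows. Each element becomes a cold leaf with free capacity 1 and edge capacity 1. Each set $S$ becomes a hot leaf with excess $|S|$ and edge capacity $|S|$. For every element of $S$, this leaf hosts a unit job whose only destination is that element.

A collection of hot servers can be relieved exactly when their sets are pairwise disjoint. Overloading cold servers does not help, since the edges admit only one job into each.

Part (b) follows by taking sets of size $q=r$. For (a), take $q=\lceil1/\varepsilon\rceil-1$. Then $(1-\varepsilon)q>q-1$, so every $(1-\varepsilon)$-relieved server is fully relieved. Moreover, $13\varepsilon\ge13/(q+1)\ge12.9/q$ for large $q$. In both cases, keeping the best of polynomially many independent runs gives a $q/12.5$-approximation for set packing with high probability. This contradicts [11].

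For (c), represent each vertex of a graph by the set of its incident edges together with one private element. Disjoint subfamilies are exactly the independent sets. ∎

Two questions remain open. The first is whether the ratios $O(1/\varepsilon)$ and $O(r)$ can be reached, with overload $\ell_{\max}$, in polynomial time when $\varepsilon$ and $r$ are part of the input. The second is whether Theorem 1 has an analogue for nonuniform transfer sizes.
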